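# Phase Transitions for Anomaly Detection in Networked Bandits on Sparse Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked bandit model of Cheng and Maghsudi, a user's preference is a weighted average of latent features in its neighborhood, plus a residual that marks the user as anomalous. We determine when this residual can be detected, and how many rounds detection takes, on sparse directed networks that are locally trees and so have almost no mutual edges. Features and residuals are Gaussian. The number of users tends to infinity first, and the residual size $\gamma$ then tends to zero.

If no user weights a neighbor above itself, a user is detectable exactly when a weighted sum over its cascade of followers diverges. On configuration-type random networks with finite moments, an explicit number $R$ separates two phases. No policy detects when $R<1$, and a linear test detects the largest possible fraction of users when $R>1$. In that phase, under the same weight condition, detection takes order $\gamma^{-4}$ rounds per user and tolerates an anomaly density of order $\gamma^2$. Both orders are tight. Under further stated conditions we find the exponent at $R=1$ and for general weights. On undirected Erdős–Rényi networks without self-influence, a $\gamma^{-4}$ phase appears exactly when the mean degree exceeds $e$.

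## I. Introduction

Collaborative contextual bandits use a social network to relate the preferences of different users [2], [3]. In the model of Wu et al. [2], the preference matrix is $\Theta W$, where $\Theta$ holds latent features and $W$ is a known influence matrix. Cheng and Maghsudi [1] add a sparse residual $V$. They ask the learner to identify from payoffs the users whose residual is nonzero.

Lemma 2 of [1] asserts that this is possible for every $W$, after a number of rounds that scales as $\gamma^{-2}$ up to logarithms. This cannot hold in general. If $W$ is invertible, then $\Theta W+V=(\Theta+VW^{-1})W$, so every anomaly has an innocent explanation. Detection is possible only if that explanation requires implausible features. The basic question is therefore which networks expose their anomalies, and how fast.

The following picture suggests an answer. To explain away a residual, change the user's own feature. This disturbs its followers, whose features must be changed in turn, and so on. The anomaly should be visible when these corrections have infinite total energy. However, the corrections can also be routed through other influencers or absorbed in the noise, so the picture proves neither detectability nor a rate.

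We work with Gaussian features and residuals, in the limit of many users followed by small $\gamma$. Our contributions are as follows.

- **A criterion for each user.** On every locally tree-like directed network in which no user weights a neighbor above itself, the picture is exact (Theorem 1).
- **A phase transition.** On configuration-type random networks with positive self-weights and finite moments, detection is impossible for $R<1$ and possible for $R>1$. The rate $\gamma^{-2}$ is attained in neither phase (Theorem 2).
- **Tight rates.** On these random networks, under the weight condition of Theorem 1, the cost is $\gamma^{-4}$ rounds per user for $R>1$. It is $\gamma^{-6}$ for $R=1$ if infinite cascades exist. For general weights we compute the exponent on networks that have sources and sinks (Theorem 3).
- **An undirected case.** On Erdős–Rényi graphs with equal edge weights and no self-influence, a user needs $\gamma^{-2}$ rounds, needs $\gamma^{-4}$ rounds, or is undetectable. The middle class exists exactly when the mean degree exceeds $e$ (Theorem 4).

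The lower bounds hold for all adaptive policies. The upper bounds use one matrix inversion.

Section II discusses earlier work. Sections III and IV give the model and the test. Section V states the results, Section VI gives examples, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

Residual analysis on networks was proposed in [4] and brought to bandits in [1]. References [5] and [6] study corrupted users when normal users share parameters, so that the identifiability problem above does not arise. References [7] and [8] detect anomalies in the graph structure itself. Hall and Jin [9] showed that the diagonal of the precision matrix governs detection in correlated Gaussian noise. Our test and Lemma 1 use this classical idea. What is new here is the behavior of that diagonal as the noise vanishes.

This is a question about the resolvent of a sparse non-Hermitian matrix. Physicists derived cavity equations for it [10] and predicted the edge of the spectrum from their linear stability [11]. Sah, Sahasrabudhe and Sawhney [12] proved that sparse Bernoulli matrices have a limiting spectrum. We know of no earlier rigorous determination of the small-noise scale for irregular directed networks.

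For undirected Erdős–Rényi graphs, the threshold $e$ goes back to Karp and Sipser [13]. Bordenave, Lelarge and Salez [14] computed the spectral atom at zero. Coste and Salez [15] proved that the remaining spectral mass of $[-\varepsilon,\varepsilon]$ is $o(\varepsilon)$ below this threshold and is not $o(\varepsilon)$ above it. Theorem 4 needs a two-sided estimate at a typical vertex, which we prove.

Several tools are borrowed. The minimum defining $R$ appears in Lyons and Pemantle [16]. The flows in Lemma 3 are the edge marginals of the monomer–dimer model [17]. The Laplace transform argument follows the theory of smoothing transforms [18], and the power tails in Lemma 6 arise as in Kesten [19].

## III. Problem Formulation

**Notations:** We write $u_+=\max(u,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that stay fixed along the sequence under consideration.

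| Symbol | Meaning |
|---|---|
| $n$, $d$, $m$ | Number of users, feature dimension, rounds per user |
| $\gamma$, $p$ | Size and density of anomalies |
| $\tau^2=\sigma^2/m$ | Noise variance after $m$ rounds |
| $M$, $N$ | Numbers of followers and influencers of a user |
| $w_0$; $w_1,\dots,w_N$ | Weight of a user on itself; weights on its influencers |
| $r_l$, $\nu$ | $(w_l/w_0)^2$ and $w_0^{-2}$ |

The known matrix $W$ is nonnegative. Its columns sum to one, except in Theorem 4. If $j\ne i$ and $W(j,i)>0$, there is an edge from the *influencer* $j$ to the *follower* $i$. The *ratio* of this edge is $r=(W(j,i)/W(i,i))^2$.

Users are served in cyclic order, $m$ times each. The learner chooses an arm $x$ from a subset of the unit ball of $\mathbb R^d$. User $i$ returns $x^\top(\Theta W+V)(:,i)$ plus independent $\mathcal N(0,\sigma^2)$ noise. One fixed unit vector is always available as an arm. The constants $d$ and $\sigma>0$ are fixed.

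**Assumption 1** (Features and residuals). The columns of $\Theta$ are independent $\mathcal N(0,I_d)$ vectors, independent of $W$. Each user is anomalous independently with probability $p$. An anomalous user has an independent residual $v_i\sim\mathcal N(0,\gamma^2I_d)$, and a normal user has $v_i=0$.

**Definition 1** (Detection advantage). Fix a user $i$. Test "$i$ is normal" against "$i$ is anomalous", with the other users following Assumption 1. The case $p=0$ is that of a lone anomaly. Let $D_i$ be the supremum, over policies and tests, of the detection probability minus the false alarm probability. Let $D^{(n)}$ be the expected average of $D_i$ over the users.

For $m=m(\gamma)$ and $p=p(\gamma)$, we write $D\to z$ if $\liminf_nD^{(n)}$ and $\limsup_nD^{(n)}$ both tend to $z$ as $\gamma\to0$.

**Remark 1.** The experiments in [1] also draw features and anomaly locations at random. Some restriction on locations is needed, because a user and its followers can jointly imitate a change in that user's feature. We impose no regret constraint, so the lower bounds apply to every recommender.

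## IV. Algorithm

For positive noise variances $\xi=(\xi_1,\dots,\xi_n)$, define
$$\rho_i^2(\xi)=1\Big/\big[(W^\top W+\operatorname{diag}\xi)^{-1}\big]_{ii}.$$
If $y=W^\top\theta+\mathcal N(0,\operatorname{diag}\xi)$ with $\theta\sim\mathcal N(0,I_n)$, this is the variance of $y_i$ given the other coordinates. The test compares each user with its prediction from all other users.

**Algorithm 1** (Leave-one-out residual test).

1. Play the fixed unit arm in every round. Let $y_i$ be the average payoff of user $i$.
2. Set $\xi=\tau^2+p\gamma^2$ and $Q=(W^\top W+\xi I)^{-1}$.
3. Compute $\hat v_i=(Qy)_i/Q_{ii}$.
4. Flag user $i$ if $|\hat v_i|>\sqrt{\gamma\,\rho_i(\xi)}$.

## V. Theoretical Analysis

### A. Assumptions

Assumption 1 holds throughout. Each result says which of the following it needs.

**Assumption 2** (Locally tree-like network). The weighted network seen from a uniformly chosen user converges locally in law [20] to a rooted tree. Each edge of the tree has one direction, all self-weights are positive, and the root has $\mathbb EM<\infty$.

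The *cascade energy* of the root is
$$\mathcal C=\sum_P\ \prod_{e\in P}r(e)\in[1,\infty].$$
Here $P$ runs over the finite directed paths that start at the root, including the empty path.

**Assumption 3** (Self-dominance). Every ratio in the limit tree is at most $1$.

The weight rules in the experiments of [1] also give no neighbor more weight than the user itself.

**Assumption 4** (Random network). Assumption 2 holds, and the limit tree is generated from a law $\mu$ of types $(M,N,w_0,\dots,w_N)$ with $\mathbb EM=\mathbb EN=c>0$. Types are drawn independently as follows.

- The root has type law $\mu$.
- A user reached as a follower has type law $(N/c)\mu$. The edge by which it is reached occupies a uniformly chosen one of its $N$ slots.
- A user reached as an influencer has type law $(M/c)\mu$.

All moments of $M$ and of $1/\min_{0\le l\le N}w_l$ are finite.

Such trees are the local limits of directed configuration models and directed Erdős–Rényi graphs. Define
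$$\Lambda(s)=\frac1c\,\mathbb E\Big[M\sum_{l=1}^Nr_l^s\Big],\qquad R=\min_{0\le s\le1}\Lambda(s).$$
Under Assumption 3, $R=\Lambda(1)$.

Suppose that $\Lambda(0)>1$. Let $q$ and $q'$ be the unique solutions in $[0,1)$ of
$$q=\mathbb E[Nq^M]/c,\qquad q'=\mathbb E[Mq'^N]/c.$$
They are the probabilities that the follower cascade and the influencer cascade behind an edge are finite. The root has an infinite follower cascade with probability $\zeta=1-\mathbb Eq^M>0$. Put
$$\kappa_X(s)=\frac1c\,\mathbb E\Big[Mq'^{N-1}\sum_lr_l^s\Big],\qquad \kappa_Y(s)=\frac1c\,\mathbb E\Big[Mq^{M-1}\sum_lr_l^s\Big].$$
Both functions are convex. Both are below $1$ at $s=0$, where each is the derivative of a supercritical generating function at its extinction probability. Hence
$$\alpha=\sup\{s\in[0,1]:\kappa_X(s)<1\},\qquad\beta=\sup\{s\in[0,1]:\kappa_Y(s)<1\}$$
are positive.

### B. Performance Guarantee

We first reduce detection to the quantity $\rho_i$.

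**Lemma 1.** For every $W$ and every user $i$,
$$1-2\sqrt{\rho_i(\tau^2+p\gamma^2)/\gamma}\ \le\ D_i\ \le\ \mathbb E\min\{1,\sqrt d\,\gamma^2/\rho_i^2(\xi)\}.$$
Algorithm 1 achieves the left side. On the right, $\xi_i=\tau^2$ and the other $\xi_j$ are independent copies of $\tau^2+\gamma^2\mathrm{Ber}(p)$.

*Proof.* See Appendix B.

On the limit tree, give the users i.i.d. noise variances $\xi$ with values in a compact subset of $(0,\infty)$. Each edge carries two messages about the feature of its influencer. The message $X$ is the precision supplied by the follower's side. The message $Y$ is the variance given the influencer's side.

A user receives $X_1,\dots,X_M$ and $Y_1,\dots,Y_N$, and forms
$$a=1+\sum_fX_f,\qquad b=\nu\xi+\sum_lr_lY_l .$$
With $a_{-f}=a-X_f$ and $b_{-l}=b-r_lY_l$, it sends
$$\hat X_l=\frac{r_l}{1/a+b_{-l}},\qquad\hat Y_f=\frac1{a_{-f}+1/b}.\tag{1}$$
Iterating (1) from $(X,Y)=(0,1)$ gives the *pessimistic solution*. Iterating from $(\infty,0)$ gives the *optimistic solution*. A *solution* means either one. At the root, put $\rho^2=w_0^2(1/a+b)$.

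**Lemma 2.** Under Assumption 2, both solutions exist and satisfy $a\le\mathcal C$. Moreover,
$$\mathbb E\big(1-2\sqrt{\rho/\gamma}\big)_+\le\liminf_nD^{(n)}\le\limsup_nD^{(n)}\le\mathbb E\min\{1,\sqrt d\,\gamma^2\nu a\}.\tag{2}$$
The left side uses the pessimistic solution with $\xi=\tau^2+p\gamma^2$. The right side uses the optimistic solution with $\xi=\tau^2+\gamma^2\mathrm{Ber}(p)$, or with any smaller noise.

*Proof.* See Appendix C.

The next lemma is the main tool. Its bound (4) does not depend on the noise.

**Lemma 3** (Balance and entropy). Under Assumption 2, define at the root
$$z_0=\frac{\nu\xi a}{1+ab},\qquad z_l=\frac{r_lY_l\,a}{1+ab}\quad(1\le l\le N),\qquad z_0'=\frac b{1+ab}.$$
Every solution satisfies
$$J:=\mathbb Ez_0=\mathbb Ez_0',\tag{3}$$
$$\mathbb E\Big[z_0\log a+\sum_{l=1}^Nz_l\log(1+ab_{-l})\Big]\le1+\mathbb EM+\mathbb E\max_l(\log r_l)_+ .\tag{4}$$

*Proof.* See Appendix D.

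**Theorem 1** (Which users are detectable). Under Assumptions 2 and 3, both solutions satisfy $a\to\mathcal C$ and $b\to0$ almost surely as a constant noise $\xi$ decreases to $0$. Consequently, for $p=0$,
$$\mathbb E\big(1-2(\nu\gamma^2\mathcal C)^{-1/4}\big)_+\le\lim_m\liminf_nD^{(n)}\le\lim_m\limsup_nD^{(n)}\le\mathbb E\min\{1,\sqrt d\,\nu\gamma^2\mathcal C\}.$$
Both sides tend to $\mathbb P(\mathcal C=\infty)$ as $\gamma\to0$.

*Proof.* See Appendix E.

To obtain rates, we show that on a random network all infinite cascades share one scale. Under Assumption 4, the two messages $X$ and $Y$ on an edge are independent. Given a user's type, its incoming messages are independent copies of them.

**Lemma 4** (A single scale). Let Assumption 4 hold with $R>1$. Consider any sequence of solutions with $\|\xi\|_\infty\to0$. Along a subsequence there are numbers $t\to\infty$ with these properties.

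- $X/t$ and $tY$ converge in law to finite variables $X^*$ and $Y^*$.
- $\mathbb P(X^*=0)=q$ and $\mathbb P(Y^*=0)=q'$.
- $t\xi\to0$ in probability.
- $J\gtrsim1/t$ and $J\gtrsim\mathbb E\min(1,t\xi)$.

*Proof.* See Appendix F.

**Theorem 2** (Phase transition). Let Assumption 4 hold.

1. If $R<1$, then $D\to0$ for every choice of $m(\gamma)$ and $p(\gamma)$.
2. If $R>1$, then no choice gives a limiting advantage above $\zeta$. There are $C,\varepsilon>0$ such that $D\to\zeta$ when $m\ge\gamma^{-C}$ and $p\le\gamma^C$, while $D\to0$ when $m\le\gamma^{-2-\varepsilon}$.

**Theorem 3** (Tight rates). Let Assumption 4 hold.

1. Suppose that $R>1$, $\kappa_X(1)<1$ and $\kappa_Y(1)<1$. The last two conditions hold under Assumption 3, and also when $M,N\ge2$ almost surely. Then
$$D\to\zeta\ \text{ if }\ \frac1{m\gamma^4}+\frac p{\gamma^2}\to0,\qquad D\to0\ \text{ if }\ \frac1{m\gamma^4}+\frac p{\gamma^2}\to\infty .$$
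2. Suppose that Assumption 3 holds, $R=1<\Lambda(0)$ and $p=0$. Then $D\to\zeta$ if $m\gamma^6\to\infty$, and $D\to0$ if $m\gamma^6\to0$.
3. Suppose that $R>1$, $q>0$, $q'>0$ and $p=0$. Let $\chi=2+2\beta/\alpha$. For every $\varepsilon>0$, $D\to\zeta$ if $m\ge\gamma^{-\chi-\varepsilon}$, and $D\to0$ if $m\le\gamma^{-\chi+\varepsilon}$.

*Proof of Theorems 2 and 3.* See Appendix G.

**Remark 2.** The condition $q,q'>0$ says that the network has sinks (users with $M=0<N$) and sources (users with $N=0<M$).

**Remark 3.** Cheng and Maghsudi ask how the position of an anomaly matters. For detection, the formula $\rho^2=w_0^2(1/a+b)$ gives an answer. Followers act as witnesses and increase $a$. Influencers add uncertainty through $b$. A user with a finite follower cascade can always hide a sufficiently small residual.

Finally, we remove self-influence. Let $\pi_-$ and $\pi_+$ be the smallest and largest solutions of $u=\exp(-ce^{-cu})$. They differ exactly when $c>e$ [13].

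**Theorem 4** (Undirected networks without self-influence). Let $W=A/c$, where $A$ is the adjacency matrix of $G(n,c/n)$, and let $p=0$. Then

- $D\to0$ if $m\gamma^2\to0$;
- $D\to\pi_-$ if $m\gamma^2\to\infty$ and $m\gamma^4\to0$;
- $D\to\pi_+$ if $m\gamma^4\to\infty$.

*Proof.* See Appendix H.

## VI. Examples

**Equal averaging.** On a directed Erdős–Rényi graph of mean degree $c$, let each user weight itself and its influencers equally. Then $R=c$. For $c>1$, the detectable fraction is the positive root of $\zeta=1-e^{-c\zeta}$, and the exponent is $4$.

**Regular networks.** Let every user have $k\ge2$ followers and $k$ influencers. Give it self-weight $\omega$ and split the remaining weight equally. Then $R=\min\{k,(1-\omega)^2/(k\omega^2)\}$, and the transition is at $\omega=1/(1+\sqrt k)$. The exponent is $4$ below this value and $6$ at it. Above it, detection is impossible.

**Weak self-influence.** Apply the last weight rule to a directed Erdős–Rényi graph with $c>1$, setting $w_0=1$ when $N=0$. With $\lambda=(1-\omega)^2/\omega^2$,
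$$\kappa_X(s)=cq\lambda^s\,\mathbb E(1+\mathrm{Poi}(cq))^{-2s},\qquad\kappa_Y(s)=cq\lambda^s\,\mathbb E(1+\mathrm{Poi}(c))^{-2s}.$$
For small $\omega$ we have $R>1$ and $\alpha<\beta$. The exponent then exceeds $4$.

## VII. Conclusion

On the sparse directed networks studied here, small anomalies are exposed only by infinite cascades of followers. For random networks we located the resulting phase transition and computed the cost of detection.

The results have three limits. They let $n$ grow before $m$, so they do not cover horizons per user that grow with $n$. They concern the error probabilities for each user, and not exact recovery of the anomaly set. They also do not cover networks with both mutual edges and self-influence, where the question is tied to Anderson localization on random trees.

## Appendix

### A. Auxiliary Lemmas

Local limits satisfy the mass-transport principle [20]. For any nonnegative or bounded function of an edge and its surroundings, the expected sums over the edges entering and leaving the root agree. In particular,
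$$\mathbb E\sum_{l=1}^N\phi(\hat X_l,Y_l)=\mathbb E\sum_{f=1}^M\phi(X_f,\hat Y_f).\tag{5}$$
Under Assumption 4, both sides equal $c\,\mathbb E\phi(X,Y)$.

Under Assumption 4, fix an edge $e_0$ and consider the directed paths $e_0,e_1,\dots,e_\ell$. Give each path the weight $\Pi=r(e_0)\cdots r(e_{\ell-1})$. By the branching property, $\mathbb E\sum\Pi^s=\Lambda(s)^\ell$. The messages $X(e_\ell)$ are i.i.d. and independent of the paths and their weights.

**Lemma 5.** If $R>1$, then $\mathbb E\sum\min(1,\Pi/2)>1$ for some $\ell$.

*Proof.* Let $s$ minimize $\Lambda$ on $[0,1]$. Tilting each step by $r^s$ gives
$$\mathbb E\sum\min(1,\Pi)=R^\ell\,\mathbb E\min\big(e^{-sS_\ell},e^{(1-s)S_\ell}\big),$$
where $S_\ell$ is a random walk with drift $\Lambda'(s)/\Lambda(s)$. The drift is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case the law of large numbers makes the last expectation at least $e^{-o(\ell)}$. So the left side tends to infinity. ∎

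### B. Proof of Lemma 1

Let $h=Qe_i/Q_{ii}$, so that $h_i=1$. Then $\hat v_i=h^\top y$ is $x^\top v_i$ plus an independent centered error. The error has variance at most $h^\top Q^{-1}h=\rho_i^2$.

By Chebyshev's inequality, the false alarm probability is at most $\rho_i/\gamma$. If $i$ is anomalous, the density of $\hat v_i$ is at most $1/(\gamma\sqrt{2\pi})$. The miss probability is then at most $\sqrt{\rho_i/\gamma}$. This proves the lower bound, which is trivial when $\rho_i>\gamma$.

For the upper bound, tell the learner which other users are anomalous. In each round, show it the served user's whole preference vector plus $\mathcal N(0,\sigma^2I_d)$ noise. The learner can then simulate the payoff of any arm in the unit ball.

The per-user averages are sufficient statistics. They form $d$ independent centered Gaussian rows. The covariance of a row is $\Sigma=W^\top W+\operatorname{diag}\xi$ under the null and $\Sigma+\gamma^2e_ie_i^\top$ under the alternative. With $u=\gamma^2/\rho_i^2(\xi)$, the Kullback–Leibler divergence is $\frac d2(u-\log(1+u))\le du^2/4$. Pinsker's inequality finishes the proof. ∎

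### C. Proof of Lemma 2

The recursion (1) preserves the order in which $X$ increases and $Y$ decreases. The two starting points are extreme in this order. Hence both iterations converge monotonically, and their limits solve (1). Decreasing the noise increases $X$ and decreases $Y$. Since $r_l/\nu=w_l^2$ and $\nu\ge1$,
$$0<Y\le1,\qquad0<X(e)\le\min\{1,r(e)\}/\min\xi .\tag{6}$$

Iterate $\hat X_l\le r_la$ and then use (6). This bounds $a$ by $\mathcal C$ plus $1/\min\xi$ times the contribution to $\mathcal C$ of the paths of length $\ell$. That contribution tends to zero when $\mathcal C<\infty$. So $a\le\mathcal C$.

Next, suppose that the ball of radius $\ell$ around user $i$ in the finite network is a tree. Call the users at distance less than $\ell$ *inner*. After division by $w_0$, a user's observation is
$$\theta+\sum_l\sqrt{r_l}\,\theta_l+\mathcal N(0,\nu\xi).$$
Independent precisions add, and so do independent variances. Gaussian conditioning along a tree therefore gives (1), and gives $w_0^2(1/a+b)$ as the conditional variance at the root.

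Discarding the outer observations can only increase $\rho_i^2$. It produces the boundary messages $(0,1)$. Alternatively, reveal the features of all outer users and of all inner users that have an outer follower. This can only decrease $\rho_i^2$. It makes the outer observations irrelevant and produces the boundary messages $(\infty,0)$. In this case $\rho_i^2\ge w_0^2/a$, and $a$ does not depend on $\xi_i$.

Both bounds are continuous functions of the ball. Insert them into Lemma 1, let $n\to\infty$, and then let $\ell\to\infty$. This gives (2). ∎

### D. Proof of Lemma 3

Give each edge the flow $XY/(1+XY)$. By (1), the flow on the $l$-th edge entering the root is $z_l$. The flow on the $f$-th edge leaving it is $z'_f=X_fb/(1+ab)$. Moreover,
$$z_0+\sum_{l\ge1}z_l=\frac{ab}{1+ab}=z_0'+\sum_{f\ge1}z_f'.\tag{7}$$
Applying (5) to the flow proves (3).

Now apply (5) to the flow multiplied by $\log X$. This function is bounded by (6). We have
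$$\log\hat X_l\le(\log r_l)_++\log a-\log(1+ab_{-l}),\qquad\log X_f=\log a-\log(a/X_f).$$
Also $\mathbb E\log a<\infty$. Using (7), we obtain
$$\mathbb E\sum_{l\ge1}z_l\log(1+ab_{-l})\le\mathbb E\max_l(\log r_l)_++\mathbb E[(z_0'-z_0)\log a]+\mathbb E\sum_{f\ge1}z'_f\log\frac a{X_f}.$$
Finally, $z_0'\le1/a$ and $z_f'\le X_f/a$. Since $u\log(1/u)\le1$ on $(0,1]$, (4) follows. ∎

### E. Proof of Theorem 1

Let $\xi<1$. If $a\le\xi^{-1/2}$, then $z_0\le\min(1,\nu\sqrt\xi)$. Otherwise $\log a\ge\frac12\log(1/\xi)$. By (4),
$$J\le\mathbb E\min(1,\nu\sqrt\xi)+\frac{2(1+\mathbb EM)}{\log(1/\xi)}\longrightarrow0 .$$

The messages converge monotonically as $\xi\downarrow0$. Their limits, with $X\in[0,\infty]$, solve (1) with $\xi=0$. We now work with these limits. Since $z_0'=1/(a+1/b)$, (3) shows that almost surely $a=\infty$ or $b=0$.

Call an edge *live* if its message $Y$ is positive. Suppose that the edge $f$ leaving the root is live. Then $a_{-f}<\infty$ and $b>0$, so $X_f=\infty$. Hence no other edge leaving the root is live. Since $b>0$, some edge entering the root is live.

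Thus the number of live edges leaving the root is at most one, and at most the number entering it. Mass transport gives these two numbers equal means, so they are equal almost surely.

When both numbers are one, Assumption 3 gives $\hat Y_f<b=r_lY_l\le Y_l$. But (5) gives $\mathbb E\sum_f\hat Y_f=\mathbb E\sum_lY_l$. So almost surely no edge at the root is live. By mass transport, no edge of the tree is live.

Therefore $b=0$ and $\hat X_l=r_la$ at every user. Iterating gives $a\ge\mathcal C$, and Lemma 2 gives equality. The remaining claims follow from (2) and bounded convergence. ∎

### F. Proof of Lemma 4

*Step 1: the two messages cannot both be large.* We claim that for each $\varepsilon>0$ there is $C_\varepsilon$, independent of the noise, such that
$$\mathbb P(X\ge u)\ge\varepsilon\ \text{ and }\ \mathbb P(Y\ge u')\ge\varepsilon\quad\Longrightarrow\quad uu'\le C_\varepsilon\qquad(u,u'>0).\tag{8}$$
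Since $\Lambda(0)>1$, we have $\mathbb E[MN]>\mathbb EM$. So for some $\delta\in(0,1)$, the root has $M\ge1$, $N\ge2$ and $r_1,r_2\ge\delta$ with probability at least $\delta$.

Require also that $X_1\ge u$ and $Y_1,Y_2\ge u'$. Then $ab_{-l}\ge\delta uu'$ for every $l$. Also $a\ge1+\delta uu'$, because $u'\le1$. If $\delta uu'\ge1$, then by (7) the left side of (4) is at least $\frac12\delta\varepsilon^3\log(1+\delta uu')$. This proves (8).

*Step 2: $Y\to0$ in probability.* Otherwise $\mathbb P(Y\ge\varepsilon)\ge\varepsilon$ along a subsequence. By (8), $X$ and $a$ are tight along it. Then $\mathbb Ez_0\le\mathbb E\min(1,\nu\xi a)\to0$, while $\mathbb Ez_0'$ stays bounded away from zero. This contradicts (3).

It follows that $b\to0$ in probability and that $J\le\mathbb E\min(1,b)\to0$.

*Step 3: $XY$ does not tend to $0$ in probability.* Suppose that it does. By (5) and (7),
$$\mathbb E\frac{ab}{1+ab}=J+c\,\mathbb E\frac{XY}{1+XY}\to0 .$$
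Take $\ell$ from Lemma 5 and put $\omega=\min(1,\Pi/2)$. At each of the finitely many users on the paths of Appendix A, $\hat X_l=r_la/(1+ab_{-l})$ with $ab_{-l}\to0$ in probability. So with probability tending to one,
$$X(e_0)\ge\sum\omega\,X(e_\ell).$$

The function $\varphi(\lambda)=1-\mathbb Ee^{-\lambda X}$ is concave and increases from $0$ to $1$. Fix $\varepsilon\in(0,1)$, and for each solution choose $\lambda$ with $\varphi(\lambda)=\varepsilon$. Then $\varphi(\omega\lambda)\ge\omega\varepsilon$. Taking Laplace transforms and passing to the limit gives
$$1-\varepsilon\le\mathbb E\prod(1-\varepsilon\omega).$$
Letting $\varepsilon\to0$ and using Fatou's lemma yields $\mathbb E\sum\omega\le1$. This contradicts Lemma 5.

*Step 4: choice of the scale.* Pass to a subsequence on which $\mathbb P(XY\ge\varepsilon)\ge3\varepsilon$ for a fixed $\varepsilon>0$. Choose $t$ with $\mathbb P(X\ge t)\ge\varepsilon\ge\mathbb P(X>t)$. Choose $t'$ in the same way for $Y$. Then $tt'\ge\varepsilon$. Step 2 gives $t'\to0$, so $t\to\infty$.

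By (8), $t'X$ and $tY$ are tight, and hence so is $X/t$. Along a further subsequence, $X/t\to X^*$ and $tY\to Y^*$ in law. Neither limit is almost surely zero.

We have
$$z_0=\frac{\nu t\xi}{t/a+\sum_lr_l\,tY_l+\nu t\xi}.$$
The first two terms of the denominator are independent of the root's noise. They are bounded on an event whose probability is bounded below. Hence $J\gtrsim\mathbb E\min(1,t\xi)$, and so $t\xi\to0$ in probability.

It follows that $(a/t,tb)$ converges in law, jointly with the type, to $(a^*,b^*)=(\sum_fX_f^*,\sum_lr_lY_l^*)$. Therefore $tJ=\mathbb E[tb/(1+ab)]\gtrsim1$.

In the limit of (1), an outgoing $X^*$ vanishes exactly when all $X_f^*$ vanish. An outgoing $Y^*$ vanishes exactly when all $Y_l^*$ vanish. So $\mathbb P(X^*=0)$ and $\mathbb P(Y^*=0)$ solve the equations that define $q$ and $q'$. Both are less than $1$, so they equal $q$ and $q'$. ∎

### G. Proofs of Theorems 2 and 3

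We determine $t$ by estimating both sides of (3).

**Lemma 6.** Along the subsequence of Lemma 4, the following hold for $0<s\le1$.

1. If $\kappa_X(s)<1$, then $J\lesssim\mathbb E(t\xi)^s$. If $\kappa_Y(s)<1$, then $J\lesssim t^{-s}+\mathbb E\xi^s$.
2. Let $\xi$ be constant and $q,q'>0$. If $\kappa_X(s)>1$, then $J\gtrsim(t\xi)^s$. If $\kappa_Y(s)>1$, then $J\gtrsim t^{-s}$.

*Proof of part 1.* Let $E_l$ be the event $\sum_{j\ne l}r_j\,tY_j\le\delta$. Outside $E_l$ we have $\hat X_l\le r_lt/\delta$. On $E_l$ we use $\hat X_l^s\le r_l^s(1+\sum_fX_f^s)$. By (5),
$$\mathbb E(X/t)^s\le C_\delta+\frac1c\,\mathbb E\Big[M\sum_lr_l^s\mathbf 1_{E_l}\Big]\,\mathbb E(X/t)^s .$$
Take the upper limit of the coefficient along the subsequence, and then let $\delta\to0$. Since $\mathbb P(Y^*=0)=q'$, the result is at most $\kappa_X(s)<1$. The moments are finite by (6), so $\mathbb EX^s\lesssim t^s$. Hence $J\le\mathbb E(\nu\xi a)^s\lesssim\mathbb E(t\xi)^s$.

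For the second bound, let $E_f'$ be the event $\sum_{j\ne f}X_j\le\delta t$. Outside it, $\hat Y_f\le1/(\delta t)$. On it, $\hat Y_f\le b$. Thus
$$\mathbb EY^s\le C_\delta(t^{-s}+\mathbb E\xi^s)+\frac1c\,\mathbb E\Big[\sum_f\mathbf 1_{E_f'}\sum_lr_l^s\Big]\,\mathbb EY^s .$$
The same argument applies with $\kappa_Y(s)$. It gives $J\le\mathbb Eb^s\lesssim t^{-s}+\mathbb E\xi^s$.

*Proof of part 2.* Consider a path from Appendix A that enters a user through its edge $l$. Suppose that the influencer cascades behind the user's other entering edges are finite. Given the type, this has probability $q'^{N-1}$. Iterating $\hat Y_f\le b$ then gives $b_{-l}\le B\xi$, where $B<\infty$ depends only on the types of the user and of those cascades.

Call the step *clean* if, in addition, $B$, $M$, $N$, $r_l$ and $1/r_l$ are at most $L$. Summing over paths with $\ell$ clean steps gives $\mathbb E\sum\Pi^s=\kappa_L(s)^\ell$, where $\kappa_L\uparrow\kappa_X$ as $L\to\infty$. Fix $L$ with $\kappa_L(s)>1$.

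Since $\kappa_L(0)<1$, clean paths with $\Pi<4$ contribute at most $4$ to this sum. The other paths fall into $O(\ell)$ dyadic classes. So there are fixed $\ell$ and $u\ge2$ such that the number $Z\le L^\ell$ of clean paths with $\Pi\ge2u$ satisfies $\mathbb EZ\ge2u^{-s}$.

The terminal messages are independent of the set of clean paths. Along a clean path, (1) gives
$$\frac1{X(e_0)}\le\frac1{\Pi\,X(e_\ell)}+C\xi,$$
where $C$ depends only on $L$ and $\ell$. Write $G(x)=\mathbb P(X\ge x)$. Whenever $ux\le1/(2C\xi)$, we get
$$G(ux)\ge\mathbb E\big[1-(1-G(x))^Z\big]\ge u^{-s}\min\{G(x),L^{-\ell}\}.$$
Start from $G(t)\gtrsim1$ and iterate as far as this condition allows. Since $t\xi\to0$, we obtain $G(\delta/\xi)\gtrsim(t\xi)^s$ for a fixed $\delta>0$.

Now $\mathbb E[Mq'^N]=cq'>0$. So for a constant $L'$, the root has $M\ge1$ and $b\le L'\xi$ with probability bounded below, independently of $X_1$. If also $X_1\ge\delta/\xi$, then $z_0\gtrsim1$. Hence $J\gtrsim(t\xi)^s$.

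For the other bound, follow paths toward influencers. A step is now clean if the user's other follower cascades are finite, with the same truncation. This gives $a_{-f}\le L$, and the weighted count of one step increases to $\kappa_Y(s)$ as $L\to\infty$. Each clean step satisfies $1/\hat Y_f\le1/(r_lY_l)+L$. So $1/Y(e_0)\le1/(\Pi\,Y(e_\ell))+C$, where $\Pi$ is the product of these ratios.

The same iteration, started at a level of order $1/t$, gives $\mathbb P(Y\ge\delta)\gtrsim t^{-s}$. Since $\mathbb E[Nq^M]=cq>0$, the root has $N\ge1$, $r_1\ge1/L'$ and $a\le L'$ with probability bounded below. If also $Y_1\ge\delta$, then $z_0'\gtrsim1$. Hence $J\gtrsim t^{-s}$. ∎

**From the scale to the advantage.** Since $a\le\mathcal C$, (2) bounds every limiting advantage by $\mathbb P(\mathcal C=\infty)$. When $\Lambda(0)>1$, this is at most $\zeta$.

Along the subsequence of Lemma 4, $t\rho^2$ converges in law to $w_0^2(1/a^*+b^*)$. This limit is finite with probability $1-\mathbb Eq^M=\zeta$. We therefore have two facts.

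- If $t\gamma^2\to\infty$, the left side of (2) has lower limit at least $\zeta$.
- If $t\gamma^2\to0$, the right side of (2) tends to $0$.

Every subsequence has a further subsequence to which Lemma 4 applies. So it is enough to estimate $t$ along such subsequences.

**Theorem 2.** If $R<1$, then $\Lambda(s)<1$ for some $s\in(0,1]$. Then $\mathbb E\,\mathcal C^s\lesssim\sum_\ell\Lambda(s)^\ell<\infty$, which proves part 1.

If $R>1$, choose $s>0$ with $\kappa_X(s)<1$ and $\kappa_Y(s)<1$. For constant noise, Lemmas 4 and 6 give $1/t\lesssim(t\xi)^s$ and $t\xi\lesssim t^{-s}$. That is,
$$\xi^{-s/(1+s)}\lesssim t\lesssim\xi^{-1/(1+s)}.$$
Part 2 follows with any $C>2+2/s$ and with $\varepsilon=s$.

**Theorem 3, part 1.** Under Assumption 3, $\kappa_X$ and $\kappa_Y$ are nonincreasing, so both are below $1$ at $s=1$. If $M,N\ge2$, then $q=q'=0$ and both functions vanish.

For the positive claim, $\xi=\tau^2+p\gamma^2=o(\gamma^4)$. From $1/t\lesssim J\lesssim t\xi$ we get $t\gamma^2\to\infty$.

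For the negative claim, use $\xi=\min(\tau^2,\gamma^2)+\gamma^2\mathrm{Ber}(p)$. Then $\xi\le2\gamma^2$ and $\mathbb E\xi/\gamma^4\to\infty$. Suppose that $t\gamma^2\gtrsim1$ along a subsequence. Then
$$\mathbb E\xi/\gamma^2\lesssim\mathbb E\min(1,t\xi)\lesssim J\lesssim1/t+\mathbb E\xi\lesssim\gamma^2+\mathbb E\xi .$$
This forces $\mathbb E\xi\lesssim\gamma^4$, a contradiction. So $t\gamma^2\to0$.

**Theorem 3, part 2.** Lemma 4 does not apply here, and we find the scale directly. Take constant $\xi\to0$. Put $t=1+\mathbb EX$ and $t'=\xi+\mathbb EY$.

The hypotheses imply $\Lambda(2)<1$. Square the bounds $\hat X_l\le r_la$ and $\hat Y_f\le b$, and apply (5). This gives
$$\mathbb EX^2\le Ct^2+\Lambda(2)\,\mathbb EX^2,\qquad\mathbb EY^2\le Ct'^2+\Lambda(2)\,\mathbb EY^2 .$$
So $\mathbb EX^2\lesssim t^2$ and $\mathbb EY^2\lesssim t'^2$. By the Paley–Zygmund inequality, the events $1+X\ge t/2$ and $\xi+Y\ge t'/2$ have probabilities bounded below.

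Next take first moments in (1). Since $\Lambda(1)=1$, the linear terms cancel and leave
$$\mathbb E\sum_l\frac{r_la^2b_{-l}}{1+ab_{-l}}=\mathbb E\sum_lr_l,\qquad\mathbb E\sum_f\frac{a_{-f}\,b^2}{1+a_{-f}\,b}=\xi\,\mathbb E[M\nu].$$
Dropping the denominators gives $t^2t'\gtrsim1$ and $tt'^2\gtrsim\xi$.

Since $\Lambda(0)>1$, types with $M\ge1$ and $N\ge2$ have positive probability. So do types with $M\ge2$ and $N\ge1$. Restricting the two identities to these types and to the Paley–Zygmund events gives
$$t\min(1,tt')\lesssim1,\qquad t'\min(1,tt')\lesssim\xi .$$
These bounds rule out $tt'\ge1$ for small $\xi$. Hence $t^2t'\asymp1$ and $tt'^2\asymp\xi$. That is, $t\asymp\xi^{-1/3}$ and $t'\asymp\xi^{2/3}$.

In particular, $tb\to0$ and $ab\to0$ in probability. The variables $X/t$ are bounded in $L^2$, and their means tend to $1$. So every subsequential limit $X^*$ has mean $1$. As at the end of Appendix F, $\mathbb P(X^*=0)=q$. The two facts above therefore hold with this $t$, and the claim follows.

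**Theorem 3, part 3.** By convexity, $\kappa_X(s)<1$ for $s<\alpha$ and $\kappa_X(s)>1$ for $\alpha<s\le1$. The same holds for $\kappa_Y$ and $\beta$. Apply Lemma 6, using Lemma 4 for the lower bound when $\alpha$ or $\beta$ equals $1$. This gives
$$(t\xi)^{\alpha+o(1)}=J=t^{-\beta+o(1)}.$$
Thus $t=\xi^{-\alpha/(\alpha+\beta)+o(1)}=\xi^{-2/\chi+o(1)}$, which proves the claim. ∎

### H. Proof of Theorem 4

Put $\eta=c\tau$ and $g=\eta[(A^2+\eta^2I)^{-1}]_{ii}$. Then $\rho_i^2=\tau/(cg)\ge\tau^2$. We use two known facts [14], [21].

First, for a uniformly chosen user, $g$ converges in law as $n\to\infty$. The limit is the root value of the solution of
$$g=\Big(\eta+\sum_{j\text{ a child}}g_j\Big)^{-1}$$
on the Poisson($c$) Galton–Watson tree.

Second, as $\eta\to0$, $\mathbb E[\eta g]$ tends to the spectral atom at zero. This atom equals $F(\pi_-)$, where
$$F(u)=\exp(-ce^{-cu})+(1+cu)e^{-cu}-1 .$$

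Label the vertices inductively. A vertex is *high* if all its children are low, and *low* if it has a high child. By induction, $g\gtrsim1/\eta$ at high vertices and $g\lesssim\eta$ at low ones, with constants that depend on the tree. Iterating the labeling rule shows that the root is high with probability $\pi_-$ and low with probability $1-\pi_+$. High users have $\rho^2\asymp\tau^2$, and low users have $\rho^2\gtrsim1$.

By Lemma 1, it remains to show that $g$ and $1/g$ are tight on the unlabeled event as $\eta\to0$. We may assume $c>e$. The equation $u=\exp(-ce^{-cu})$ then has exactly three roots $\pi_-<\pi_0<\pi_+$, and $\pi_0=e^{-c\pi_0}$ [13].

Take a subsequential limit law of $g$ on $[0,\infty]$. Put $u=\mathbb P(g=\infty)$ and $v=\mathbb P(g>0)$ under this law. The recursion gives $u=e^{-cv}$ and $v=e^{-cu}$. Since $u\le v$, the pair $(u,v)$ is $(\pi_-,\pi_+)$ or $(\pi_0,\pi_0)$. In the first case, the labeled vertices account for all the mass at $0$ and $\infty$, which is the required tightness.

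Suppose that the second case occurs, so that the limit law is supported on $\{0,\infty\}$. Let $\hat g_j=(\eta+\sum_{l\ne j}g_l)^{-1}$ and
$$z_j=g_jg=\frac{g_j\hat g_j}{1+g_j\hat g_j}.$$
Then $\sum_jz_j=1-\eta g$. By the Poisson property, $\mathbb E\sum_j\phi(g_j,\hat g_j)=c\,\mathbb E\phi(g,g')$, where $g'$ is an independent copy of $g$. Hence
$$\mathbb E\sum_jz_j\mathbf 1\{g_j>1\ge\hat g_j\}=\mathbb E\sum_jz_j\mathbf 1\{\hat g_j>1\ge g_j\}.$$

Let $K$ count the children with $g_j>1$. It is asymptotically Poisson with mean $c\pi_0$. With probability tending to one, $\hat g_j>1$ holds exactly when no other child is counted by $K$. So the left side tends to $\mathbb P(K\ge2)$. The right side is $\mathbb P(K=0)-\mathbb E[\eta g]+o(1)$, because $\eta g\le\eta$ when $K\ge1$. Therefore
$$\mathbb E[\eta g]\to2\pi_0+c\pi_0^2-1=F(\pi_0).$$

However, $F'(u)=c^2e^{-cu}(\exp(-ce^{-cu})-u)$ is negative on $(\pi_-,\pi_0)$. So $F(\pi_0)<F(\pi_-)$, which contradicts the second known fact. ∎
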